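# Basins of attraction of the positive and the negative spherical perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The storage capacity of the spherical perceptron counts the random patterns that can be made fixed points of a network of $n$ threshold neurons. A memory must also correct errors, and we study the capacity under this stronger requirement. For positive margins nothing is lost. At every load below Gardner's capacity, and hence at every load below 2, there is a network in which each pattern attracts a full Hamming ball of radius proportional to $n$. Negative margins correspond to neurons with self-couplings, and the extra fixed points they allow are usually regarded as useless for retrieval. We show that they raise the capacity from $2n$ to $n^{2-o(1)}$. Without hidden neurons, one can store $n^2/\log^{O(1)}n$ random patterns as exact fixed points, each attracting almost all states at every distance up to $(1/2-\epsilon)n$. No network does this for more than $O(n^2)$ patterns.

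**Index Terms:** Negative spherical perceptron; storage capacity; basins of attraction.

## 1 Introduction

We begin with the dynamics behind the perceptron problem. Let $H$ be an $m\times n$ matrix of independent uniform signs. Its rows $H_i$ are the patterns. A network updates all coordinates of a state $s\in\{-1,1\}^n$ at once by
$$s_k^{(t+1)}=\operatorname{sign}h_k(s^{(t)}),\qquad h_k(s)=\sum_{j\ne k}s_jX_{jk}-T_k+X_{kk}s_k.\tag{1}$$
We put $\operatorname{sign}0=-1$. Ties can be removed by slightly raising the $T_k$. Positive rescaling of $h_k$ leaves (1) unchanged, so one may impose the spherical restriction $\sum_{j\neq k}X_{jk}^2=1$. The perceptron constraints with margin $\kappa$ are
$$H_{ik}\Big(\sum_{j\ne k}H_{ij}X_{jk}-T_k\Big)>\kappa,\qquad 1\le i\le m.\tag{2}$$
We say that $H_i$ *attracts* $s$ if $H_i$ is a fixed point of (1) and the trajectory from $s$ reaches it.

Gardner [10] took $X_{kk}=0$ and introduced $\kappa>0$ in the expectation that a margin creates basins of attraction. For $\kappa<0$, condition (2) says exactly that the patterns are strict fixed points when $X_{kk}=-\kappa$. In his study of this case, Stojnic [25] cautions that "storage capacity" may then be a misnomer, since the link with basins of attraction is lost. Indeed, a very large self-coupling freezes every state and retrieves nothing.

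Two questions arise. Is Gardner's capacity attained by networks that correct errors? And can negative margins provide retrievable memories beyond $2n$? We answer both affirmatively.

The paper is organized as follows. Section 2 recalls known results. Section 3 treats positive $\kappa$ and shows that the capacity with linear basins equals Gardner's (Theorem 2). Section 4 treats negative margins, which may depend on $k$ and $n$, and shows that the capacity with retrieval is $n^2$ up to logarithmic factors (Theorem 3). Section 5 discusses the results and their limits.

Throughout, $|\cdot|$ is the Euclidean norm of a vector and $c,C>0$ are constants independent of $n$. "With high probability" means with probability tending to one.

## 2 Known results

For a standard normal $g$, set $\alpha_c(\kappa)=1/E(g+\kappa)_+^2$, so that $\alpha_c(0)=2$.

**Theorem 1** ([10, 23, 24]). *Let $\kappa\ge0$ and let $A$ be an $m\times N$ matrix of independent uniform signs, with $m/N\to\alpha$. If $\alpha<\alpha_c(\kappa)$, then with high probability some unit vector $x$ satisfies $Ax\ge\kappa\mathbf 1$. If $\alpha>\alpha_c(\kappa)$, then with high probability none does.*

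*Proof.* See [23], and [24] for another approach. ∎

Four remarks place our results.

1) Without self-couplings, Cover's counting bound [4] excludes $(2+\epsilon)n$ random fixed points, whatever the thresholds.

2) Rigorous retrieval results have stayed well below this limit. The Hebb rule retrieves order $n/\log n$ patterns exactly [18, 15], and stores a small multiple of $n$ if residual errors are tolerated [20]. Projection and spectral rules [13, 5] apply to fewer than $n$ patterns. Basins of Gardner's networks have been studied by simulation, by one-step calculations, and under extreme dilution [8, 14, 11]. We know of no proof of linear basins up to capacity.

3) For $\kappa<0$, feasibility of (2) has been studied through lifted upper bounds [25], jamming [9], asymptotics as $\kappa\to-\infty$ [19], and recent free energy and threshold theorems [21]. These works do not concern retrieval. Hebbian networks with self-couplings can fix far more than $n$ patterns [7], but those fixed points have essentially no basins [22]. Superlinear capacities are known for structured patterns [12] and for higher-order interactions [6]. Our patterns are uniform and our interactions are pairwise.

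4) We use the following standard facts [26]. For an $m\times N$ matrix $F$ of independent uniform signs, with probability at least $1-Ce^{-cN}$,
$$\|F\|\le C(\sqrt m+\sqrt N),\qquad \big\|(I-FF^T/N)_{S,S}\big\|\le\tfrac12\ \text{ whenever }|S|\log\frac{em}{|S|}\le cN.\tag{3}$$

## 3 Positive $\kappa$

Fix $\kappa>0$ and $\alpha<\alpha_c(\kappa)$, and let $m=\lfloor\alpha n\rfloor$. Choose $\kappa'>\kappa$ and an integer $B\ge2$ with $\alpha/(1-1/B)<\alpha_c(\kappa')$. Split the neurons into $B$ classes of size $n/B+O(1)$. Each neuron will receive input only from the other classes.

Fix a class, and let $F$ be the $m\times N$ matrix of the columns of $H$ outside it. A neuron of this class, with column $y$, needs a weight vector $x$ such that $y_i(Fx)_i>\kappa|x|$ for all $i$.

A margin alone does not prevent different weight vectors from being aligned, in which case few errors could upset many neurons. We will therefore make $x$ subgaussian given $F$.

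### 3.1 Approximate solutions and their repair

**Lemma 1.** *Let $A=\operatorname{diag}(y)F$. For every $\eta>0$ there is $M>\kappa'$ such that, with probability at least $1-Ce^{-cn}$, some $x$ with $|x|\le1$ has $\operatorname{dist}(Ax,[\kappa',M]^m)\le\eta\sqrt m$.*

*Proof.* Let $\zeta$ be the least number of rows whose deletion makes $Ax\ge\kappa'\mathbf 1$ solvable in the unit ball. Changing a row changes $\zeta$ by at most one, and $P(\zeta=0)\to1$ by Theorem 1. For any fixed $\delta>0$, the bounded differences inequality gives $\zeta\le\delta m$ with the required probability.

For a set $S$ of rows, let $x^S$ be the least-norm solution in the unit ball of the constraints outside $S$, or $0$ if there is none. It is independent of the rows in $S$, so $E\exp((A_ix^S)^2/4)\le\sqrt2$ for $i\in S$, even conditionally on $x^S$. Hence
$$P\big(|A_Sx^S|^2>\eta^2m/4\big)\le2^{|S|/2}e^{-\eta^2m/16}.$$
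For small $\delta$, the sum of these bounds over $|S|\le2\delta m$ is exponentially small.

Let $S_0$ be the deleted set, $x=x^{S_0}$, and $S_1=\{i\notin S_0:A_ix>M\}$. By (3), $|S_1|\le\delta m$ for large $M$. The constraints in $S_1$ are slack, so $x=x^S$ for $S=S_0\cup S_1$. The distance in the lemma is thus at most $|A_Sx^S|+\kappa'\sqrt{|S|}$, which is at most $\eta\sqrt m$ for small $\delta$. ∎

From now on, condition on an $F$ satisfying (3). The next lemma adapts the truncation iteration of Lyubarskii and Vershynin [17].

**Lemma 2.** *There is $C_0=C_0(\alpha)$ such that, for every $\eta>0$, some odd $C_0/\sqrt n$-Lipschitz map $\Psi:\mathbb R^m\to\mathbb R^N$ satisfies $|\Psi|\le C_0\eta$ everywhere and*
$$\|F\Psi(e)-e\|_\infty\le C_0\eta\qquad\text{whenever }|e|\le2\eta\sqrt m.$$

*Proof.* By first projecting onto the ball $|e|\le 2\eta\sqrt m$, it suffices to define $\Psi$ there. Put $\Gamma=I-FF^T/N$. By (3), there are $C_1\ge1$ and $\beta>0$ with $\|\Gamma\|\le C_1$ and $\|\Gamma_{S,S}\|\le1/2$ for $|S|\le4\beta m$.

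Let $\theta_t=2^{2-t}C_1\eta/\sqrt\beta$, and let $\mathcal T_t$ act on coordinates by $v\mapsto\operatorname{sign}(v)(|v|-\theta_t)_+$. Define
$$u_0=\mathcal T_0e,\qquad u_{t+1}=\mathcal T_{t+1}\Gamma u_t,\qquad\Psi(e)=\frac1NF^T\sum_{t\ge0}u_t.$$
By induction, $u_t$ has at most $\beta m$ nonzero entries and $|u_t|\le2^{1-t}\eta\sqrt m$. Indeed, the support of $u_{t+1}$ has size at most $C_1^2|u_t|^2/\theta_{t+1}^2\le\beta m$. Restricting $\Gamma$ to the two supports then gives $|u_{t+1}|\le|u_t|/2$.

For two inputs, restricting to the four supports gives $|u_{t+1}-u'_{t+1}|\le|u_t-u_t'|/2$. The norm and Lipschitz bounds follow. Finally,
$$F\Psi(e)-e=(u_0-e)+\sum_{t\ge0}(u_{t+1}-\Gamma u_t)$$
has all entries bounded by $\sum_t\theta_t=2\theta_0$. ∎

### 3.2 A subgaussian learning rule

Choose $\eta$ so small that
$$\kappa'-(C_0+1)\eta>\kappa(1+C_0\eta).\tag{4}$$
Take $M$ from Lemma 1 and an integer $K\ge 2+(M+\kappa')/\eta$. Let $Q$ be the quantile function of $|g|$, and put $\tau=Q(1/K)$.

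Let $a(z)$ equal $-M$ for $z\le0$, equal $\kappa'$ for $z\ge\tau$, and be linear in between. For $z\in\mathbb R^m$, let $\Pi_z$ be the projection onto the box $\prod_i[a(z_i),-a(-z_i)]$. Set
$$x_0(z)=\arg\min_{|x|\le1}\big\{|Fx-\Pi_zFx|^2+\eta^2m|x|^2\big\},\qquad x(z)=x_0(z)+\Psi\big(\Pi_zFx_0(z)-Fx_0(z)\big).$$
The objective is $2\eta^2m$-strongly convex. Its gradient changes by at most $C\sqrt n|z-z'|$ when $z$ is replaced by $z'$. Hence $x_0$, and then $x$, is $C/\sqrt n$-Lipschitz. Both maps are odd, and $|x(z)|\le1+C_0\eta$.

Suppose $z$ has sign vector $y$ and the conclusion of Lemma 1 holds. The box contains $\prod_i y_i[\kappa',M]$, so the minimum is at most $2\eta^2m$. Lemma 2 gives
$$y_i(Fx(z))_i\ge\begin{cases}\kappa'-C_0\eta,&|z_i|\ge\tau,\\-M-C_0\eta,&|z_i|<\tau.\end{cases}\tag{5}$$

We remove the loss at small $|z_i|$ by averaging over dependent Gaussian vectors. Draw $U_1,\dots,U_m$ independently and uniformly from $[0,1)$, afresh for each neuron. Put
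$$z_i^{(j)}=y_i\,Q\big((U_i+j/K)\bmod1\big),\qquad\bar x=\frac1K\sum_{j=1}^Kx(z^{(j)}).$$
For each $i$, exactly one $j$ has $|z^{(j)}_i|<\tau$. By (4) and (5), on the event of Lemma 1,
$$y_i(F\bar x)_i>\kappa\max(1,|\bar x|)\qquad\text{for all }i.\tag{6}$$

Given only $F$, each $z^{(j)}$ is a standard Gaussian vector. Oddness and Gaussian concentration therefore give, for every fixed $u\neq0$,
$$P\big(|\bar x\cdot u|\ge\kappa\mid F\big)\le2Ke^{-cn/|u|^2}.\tag{7}$$

We use $\bar x/|\bar x|$ as the neuron's weight vector. The following theorem collects the outcome.

**Theorem 2.** *Let $\kappa>0$, $\alpha<\alpha_c(\kappa)$ and $m=\lfloor\alpha n\rfloor$. There is $\rho\in(0,1)$ such that, with high probability, some network with $X_{kk}=T_k=0$ satisfies (2), the spherical restriction, and the following property. If a state differs from a pattern in $\varrho n\le\rho n$ places, then the next state differs from that pattern in at most $\varrho^{3/2}n$ places.*

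*Thus every pattern attracts every state within distance $\rho n$, in $O(\log\log n)$ steps. In particular, such basins exist at every load $\alpha<2$.*

*Proof.* By a union bound, (3) holds for all classes and (6) holds for all neurons. Write the state as $H_i+u$, where $u\in\{0,\pm2\}^n$ has $\varrho n\ge1$ nonzero entries. By (6), neuron $k$ can be wrong after one step only if $|\bar x_k\cdot u|\ge\kappa$.

Given $F$, the vectors $\bar x_k$ of one class are independent. Let $t=\lceil n\varrho^{3/2}/B\rceil$. By (7), the probability that some $u$ of this size has $t$ such neurons in the class is at most
$$(2e/\varrho)^{\varrho n}\big(2eKB\varrho^{-3/2}e^{-c/\varrho}\big)^t\le e^{-c'n\sqrt\varrho}\le e^{-c'\sqrt n},$$
provided $\varrho\le\rho$ and $\rho$ is small. Sum over sizes and classes. With high probability, every $u$ then produces at most $B(t-1)<\varrho^{3/2}n$ errors. ∎

## 4 Negative $\kappa$

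We now allow self-couplings and thresholds.

### 4.1 An upper bound

Let $h_2$ denote binary entropy.

**Lemma 3.** *Fix $p\in(0,1/2)$ and $\epsilon>0$, and let $m\ge(1+\epsilon)n^2/h_2(p)$. With high probability, no network makes every pattern attract half of the states at distance $r=\lfloor pn\rfloor$ from it.*

*Proof.* There are at most $2^{n^2}$ threshold functions of $n\ge2$ signs, hence at most $2^{n^3}$ dynamics [4, 1]. Basins of distinct fixed points are disjoint. So, for given dynamics, a uniform pattern has the required property with probability at most $2/\binom nr$. The union bound $2^{n^3}\big(2/\binom nr\big)^m$ tends to zero. ∎

### 4.2 The network

We construct a network that nearly attains this bound. It works in three stages.

- *Sentinels* notice that the state is not a pattern and wake a small *core*.
- The core reads the patterns from the binary digits of the couplings and rewrites the other neurons.
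- The core's own neurons are restored by a travelling pulse, which shifts the correct bits into place and then disappears.

Reading data from high-precision weights goes back to threshold circuit synthesis and bit extraction [16, 2]. Computing in memory that must afterwards be restored is the theme of catalytic computation [3]. Here the additional difficulty is that every pattern must be an exact fixed point of the entire machine.

**Conventions.** Let $\lambda\ge\log^2n$ be an integer, and assume $n\le m\le n^2/\lambda^{C_*}$ for a large absolute constant $C_*$. Put
$$\gamma=\lambda^{-4},\qquad\delta=\lambda^{-14},\qquad L=2\lambda^{16},\qquad b=\lfloor n/\lambda\rfloor,$$
and fix a prime $\Lambda\in[\lambda^8,2\lambda^8]$. Split the patterns into $G=O(m/(\delta n))$ consecutive groups of size at most $\delta n$.

An event is *negligible* if its probability is $O(e^{-c\lambda^2})$. Unions of $n^{O(1)}$ such events are negligible. For a fixed vector $v$ and uniform signs $s$, the event $|v\cdot s|>\lambda|v|$ is negligible by Hoeffding's inequality.

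A *block* is a set of $L$ consecutive neurons. For a set $A$ of neurons, $[A]$ is the average of their states, and $\operatorname{val}(A)$ is the integer with binary digits $1\{s_k=1\}$, $k\in A$. We call $A$ *high* if $[A]=1$ and *low* if $|[A]|\le\lambda^{-7}$. The alternating vector $\nu_k=(-1)^k$ has average zero on every block.

**Parts.** The following sets are disjoint.

- The core $C_0$ consists of $J=\lambda^{O(1)}$ blocks called *gates*. Two gates are named Pre and Halt.
- The *cells* $C_1,\dots,C_{G+1}$ have the size of the core. For $k\in C_t$, the neuron in the same position of $C_{t+1}$ is $k^+$.
- Each group $g$ has a *switch* block $S_g$ and a *near sentinel* block $P_g$.
- There are $\lceil\lambda^{20}m/n\rceil$ *far sentinel* blocks $Q_a$.
- A *tree* of blocks has levels $1,\dots,d$. Level 1 has one node per sentinel, with that sentinel as its only child. Each further level pairs up the nodes of the previous one, possibly with one left single. Level $d$ is the root.
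- There are registers $U,Z$ of $b$ neurons each, a counter $Y$ of $\lceil\log_2(n+1)\rceil$ neurons, a *reader* block $O$, and $O(b+\lambda+G)$ single neurons called *probes*.

These parts use $O(n/\lambda)+\lambda^{O(1)}m/n=o(n)$ neurons. The remaining $N=(1-o(1))n$ neurons form the set $D$.

**The bus.** The core contains *bus gates* $B_{\omega,u,v}$, for $\omega\in\{\pm1,\pm\frac12\}$ and $u,v\in\mathbb F_\Lambda$. For $0\le k\le n$, let $\pi_k$ be the polynomial over $\mathbb F_\Lambda$ whose coefficients are the binary digits of $k$. Define
$$\beta_k=\frac{100}{\Lambda}\sum_{\omega,u}\omega\,[B_{\omega,u,\pi_k(u)}],\qquad\tilde\beta_k=\beta_k+2\nu_k\beta_0 .$$
In the *command* $(\omega,k)$, the gates $B_{\omega,u,\pi_k(u)}$ are high and the other bus gates equal $\nu$. Then $\beta_k=100\omega$ exactly. Distinct polynomials agree at no more than $\log_2n$ points, so every other $\beta_j$ is $O(\lambda^{-7})$. If the bus gates are all low, or all high, then every $\beta_j$ is $O(\lambda^{-7})$.

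**Interpolants.** Let $\Xi$ be the restriction to $D$ of at most $4\delta n$ patterns. By (3), outside a negligible event, every such $\Xi$ satisfies $\Xi\Xi^T\succeq (N/2)I$. The *interpolant* of a vector $t$ of values at these patterns is
$$f(s)=t^T(\Xi\Xi^T)^{-1}\Xi s_D.$$
Its coefficient vector has norm at most $C\sqrt\delta\,\|t\|_\infty$. So for a uniform $s$ independent of $f$, outside a negligible event,
$$|f(s)|\le C\lambda^{-6}\|t\|_\infty.\tag{8}$$

**Fields.** Table 1 defines the network. Every entry is affine in $s$, so it has the form (1).

*Table 1: The fields.*

| Location of neuron $k$ | $h_k(s)$ |
|---|---|
| $D,U,Z,Y$ | $s_k+\beta_k$ |
| probe or $O$ | $50s_k+\beta_k+\eta R_k(s)$ |
| gate $A$ | $3s_k+6\nu_k[A]+I_A+20[\mathrm{Pre}]-\phi_k[\mathrm{Halt}]+\frac12s_{k^+}$ |
| cell $C_t$ | $4s_k-4[C_t]+8[C_{t-1}]+s_{k^+}+f_k(s)+\tilde\beta_k$ |
| switch $S_g$ | $3s_k-2[C_g]+f_k(s)+\beta_k$ |
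| near sentinel $P_g$ | $3s_k+2-2[S_g]+\tilde\beta_k+z_k\cdot s+f_k(s)$ |
| far sentinel $Q_a$ | $s_k+1+\lambda^{-2}(x_a\cdot s-\theta)+\tilde\beta_k$ |
| tree node | $20s_k+19+16\sum_{\text{children }A}[A]+\tilde\beta_k$ |

In the field of $C_1$, read $[\mathrm{Halt}]$ in place of $[C_0]$. In the last cell, omit $s_{k^+}$. The remaining symbols are as follows.

*Gates.* The input $I_A$, specified in Section 4.4, is a linear combination of at most two block averages, with coefficients bounded by 4. These blocks are gates, $O$, or the root. The constant $\phi_k$ is the value of $23+6\nu_k+I_A$ when all gate averages are 1 and $[O]=[\text{root}]=0$.

*Cells and switches.* For $k\in C_t$, the function $f_k$ interpolates $2H_{ik}$ at the patterns $i$ of group $t$, and $10H_{ik}$ at those of group $t-1$, when these groups exist. For $k\in S_g$, it interpolates $2H_{ik}$ on group $g$.

*Near sentinels.* For $k\in P_g$, write $\tilde\beta_k-2[S_g]=w_k\cdot s$. The vector $w_k$ is supported on the bus and $S_g$, is constant on blocks, and has $\|w_k\|_1\le C$. Let $z_k=z'_k+z''_k$, where all coordinates are independent centered Gaussians with
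$$\operatorname{Var}z'_{kl}=\lambda^{-4}\big(|w_{kl}|+1\{l\in D\}/n\big),\qquad\operatorname{Var}z''_{kl}=n^{-3}.$$
Let $f_k$ interpolate $-H_{ik}-(w_k+z_k)\cdot H_i$ on group $g$. Then, exactly,
$$h_k(H_i)=2H_{ik}+2\qquad\text{for }i\text{ in group }g.\tag{9}$$

*Far sentinels.* Define $\theta>0$ by $e^{-\theta^2/2}=\delta n/m$. Draw independent vectors $\mathbf g_a\sim\mathcal N(0,I_D/N)$, supported on $D$. Let $V_a=\{i:\mathbf g_a\cdot H_i>\theta-2\gamma\}$. Obtain $x_a$ from $\mathbf g_a$ by subtracting the interpolant of the values $\mathbf g_a\cdot H_i$, $i\in V_a$.

*Probes.* There are three kinds.

- Each of $b$ *table probes* has $R_k=\sum_{j\in U}W_{kj}1\{s_j=1\}-\operatorname{val}(Z)+\frac12$. The $b$-bit integers $W_{kj}$ list the entries of $H$ in order, which is possible because $b^3\ge mn$.
- Cut $D$ into pieces of size $b$ and one remainder. Each piece has a *data probe* with $R_k=\operatorname{val}(\text{piece})-\operatorname{val}(Z)+\frac12$.
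- Let $\Omega$ consist of $U$, $Z$, and the table and data probes. Each group has a *last probe* with $R_k=f_k(s)-\operatorname{val}(\Omega)+\frac12$. Here $f_k$ interpolates the values taken by $\operatorname{val}(\Omega)$ at the patterns of that group.

For $k\in O$, let $R_k$ be the number of probes at $+1$, minus $\operatorname{val}(Y)+\frac12$. Choose $\eta>0$ so that $|\eta R_k(s)|<1$ for all $k$ and $s$.

**Lemma 4.** *Outside a negligible event, the following hold for every $i$.*

*(i) Every block, every cell and the core are low in $H_i$. They remain low when any final segment is replaced by $\nu$.*

*(ii) The interpolants of cells, switches and near sentinels are $o(1)$ at $H_i$, unless their value there was prescribed.*

*(iii) For $k\in P_g$, we have $z_k\cdot s=o(1)$ whenever $s$ equals $H_i$ on $D$, equals $H_i$ or $\mathbf 1$ on $S_g$, and equals $H_i$, $\mathbf 1$, $\nu$ or a command on the bus.*

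*(iv) For every $a$, $-2\lambda\le x_a\cdot H_i\le\theta-\gamma$.*

*Consequently every pattern is a fixed point.*

*Proof.* Part (i) is Hoeffding's inequality for initial segments.

For (iii), we have $\|z_k''\|_1\le\lambda/\sqrt n$. The variable $z'_k\cdot s$ has variance $O(\lambda^{-4})$ and involves only $n^{O(1)}$ configurations, all independent of $z_k$. The values prescribed in (ii) are therefore bounded, and (8) proves (ii).

For (iv), we may assume $|\mathbf g_a|^2\le1+C\lambda/\sqrt n$ and $|\mathbf g_a\cdot H_i|\le\lambda$. Since $\theta=O(\sqrt{\log n})$, Hoeffding's inequality gives $P(i\in V_a\mid\mathbf g_a)\le2\delta n/m$. Hence $|V_a|\le4\delta n$. If $i\in V_a$, then $x_a\cdot H_i=0$. Otherwise the subtracted interpolant equals the one built from $V_a\setminus\{i\}$. The latter is independent of $H_i$, so by (8) its value at $H_i$ is $O(\lambda^{-5})=o(\gamma)$. This proves (iv).

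Now insert $s=H_i$ in Table 1. All block averages are $O(\lambda^{-7})$. A far sentinel neuron at $-1$ has field at most $-\lambda^{-6}+O(\lambda^{-7})$, and one at $+1$ has field $2-o(1)$. The near sentinel of the group of $i$ is stable by (9). Every other neuron has $H_{ik}h_k\ge\frac12-o(1)$. ∎

By (iv), $-x_a$ solves a negative spherical perceptron problem with margin about $-\theta$ and $m=\delta ne^{\theta^2/2}$ constraints. Its constraint excludes no pattern, yet it excludes a fraction $n/(m\lambda^{O(1)})$ of all states. Almost $n$ such constraints can thus recognize almost $n^2$ patterns.

### 4.3 Detecting errors

Fix $\epsilon>0$, a pattern $i$ in group $g$, and $1\le r\le(1/2-\epsilon)n$. Let the initial state $s$ be $H_i$ with the signs flipped on a uniformly random $r$-set $E$.

**Lemma 5.** *Outside a negligible event, all blocks are low in $s$, the pattern $H_i$ is the unique one nearest to $s$ on $D$, and some sentinel has average at least $1/4$ at time 1.*

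*Proof.* The state $s$ is uniform and independent of the other patterns. So its blocks are low, and its overlaps with those patterns on $D$ are at most $\lambda\sqrt N$. Put $r_D=|E\cap D|$. Its overlap with $H_i$ on $D$ is $qN$, where $q=1-2r_D/N\ge\epsilon$. It remains to find the sentinel.

*Case 1: $r>\lambda^{-8}n$.* We may assume $r_D\ge r/2$, so that $\sqrt{1-q^2}\ge\gamma$. Given $H$ and $E$, the pairs $(\mathbf g_a\cdot H_i,\mathbf g_a\cdot s)$ are independent pairs of standard Gaussians with correlation $q$.

The second coordinate lies in $[\theta+2\gamma,\theta+3\gamma]$ with probability at least $c\gamma e^{-\theta^2/2}$. Given such a value, the first has mean at most $\theta+3\gamma$ and standard deviation at least $\gamma$. It is therefore at most $\theta-2\gamma$ with probability at least $c$.

Both events occur together with probability at least $c\lambda^{-18}n/m$. Outside a negligible event, they thus occur for some $a$. For this $a$ we have $i\notin V_a$. Applying (8) to the interpolants built from $V_a\setminus\{i\}$ gives $x_a\cdot s\ge\theta+\gamma$. Hence $Q_a$ is high at time 1.

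*Case 2: $r\le\lambda^{-8}n$.* We may assume that $E$ contains at most a fraction $2\lambda^{-8}$ of each block. Let $\Xi$ be the matrix of group $g$, and put
$$e=s-H_i,\qquad y=(\Xi\Xi^T)^{-1}\Xi e_D,\qquad v=\sum_{j\text{ in group }g}y_jH_j .$$
The entry of $\Xi e_D$ belonging to $i$ is $-2r_D$. The others are at most $2\lambda\sqrt{r_D}$ in absolute value. Therefore
$$|\Xi e_D|\le4\lambda^{-4}\sqrt{r_Dn},\qquad|y|\le C\lambda^{-4}\sqrt{r_D/n},\qquad|v_D|^2=y\cdot\Xi e_D\le C\lambda^{-8}r_D.$$
The vector $y$ is independent of the pattern entries outside $D$. Hence $|v_l|\le C\lambda^{-3}\sqrt{r_D/n}$ for every $l\notin D$.

For $k\in P_g\setminus E$, the definition of $f_k$ gives
$$h_k(s)-h_k(H_i)=z_k\cdot(e-v)+w_k\cdot(e-v)-v_k.\tag{10}$$
Given $H$ and $E$, these variables are independent Gaussians. Put $\psi_k=\sum_{l\in E}|w_{kl}|$, so that $\psi_k\le C\lambda^{-8}$. The mean of (10) has absolute value at most
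$$2\psi_k+C\lambda^{-3}\sqrt{r_D/n}.$$
Its variance lies between $\lambda^{-4}(\psi_k+r_D/n)$ and $C\lambda^{-4}$. The variance is positive even if $\psi_k=r_D=0$, because of $z_k''$. So the ratio of mean to standard deviation is $O(1/\lambda)$.

By (9), each such neuron at $-1$ turns to $+1$ with probability $1/2-o(1)$, while those at $+1$ stay there outside a negligible event. Hoeffding's inequality gives $[P_g]\ge1/4$ at time 1. ∎

### 4.4 Correcting errors

Assume the conclusions of Lemmas 4 and 5. The rest of the argument is deterministic.

**Waking the core.** In the absence of commands directed at the tree, a tree neuron at $+1$ stays there, since its field is at least $39-32-o(1)$. Level $j$ is unchanged through time $j$. At time $j+1$, the level-$j$ ancestor of the sentinel from Lemma 5 is high, because all tree averages are at least $-o(1)$. The root is therefore low through time $d$ and high at time $d+1$.

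**The core as a machine.** Suppose each gate is low or high, and Pre and Halt are low. Table 1 gives two rules:

- If $I_A\ge4-o(1)$, then $A$ is high at the next step.
- If $|I_A|\le2+o(1)$, then a low $A$ keeps its contents and a high $A$ becomes $\nu$.

Thus $I_A=2[A']+2[A'']$ computes AND, and $I_A=4[A']+4[A'']$ computes OR. Halt and any padding gates have $I_A=0$. Introduce gates On and Start with
$$I_{\rm On}=4[\text{root}]+4[\mathrm{On}],\qquad I_{\rm Start}=4[\text{root}]-2[\mathrm{On}].$$
Start is high for exactly one step. Afterwards On stays high and Start stays low, whatever values in $[-o(1),1]$ the root takes.

Consider any machine whose transition is computed by a Boolean circuit of size $\lambda^{O(1)}$. Represent each bit by two wires, one for each value. The circuit then needs only AND and OR gates. Arrange it in layers, feed the new memory state back to the first layer, and let Start inject the initial state. A single wave of activity circulates, performing one transition per circuit. The bus gates and Pre are outputs of the last layer.

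To read $O$, use two gates with inputs $3[A']\pm[O]$. The machine raises the gate $A'$ only when $[O]=\pm1$, and otherwise supplies a default input bit.

The machine first raises all bus gates for one step. They then equal $\nu$, so subsequent commands have their exact form. By Table 1:

- The command $(\pm1,k)$ *writes* $\pm1$ on neuron $k$.
- The command $(\frac12,k)$ *tests* a probe or reader neuron at $-1$, turning it into $\operatorname{sign}R_k$.
- The command $(1,0)$ *wipes* the cells, sentinels and tree, setting them to $\nu$.

Writing and testing always work on $D,U,Z,Y,O$ and the probes, and these neurons otherwise keep their values. We check the other neurons when they are needed.

**Reading.** The machine sets all probes to $-1$ and thereafter keeps count of those at $+1$. To learn $\operatorname{sign}R_k$ for a probe at $-1$, it writes this count into $Y$ and tests $k$. It then clears and tests every neuron of $O$, reads $O$, and resets $k$.

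If $R_k=W-\operatorname{val}(Z)+\frac12$ for a $b$-bit integer $W$, binary search reveals $W$. Clear $Z$, and set its bits from the most significant one down, undoing a bit whenever $R_k<0$. The machine sees the bits of $W$ one at a time, and the search ends with $\operatorname{val}(Z)=W$.

With data probes, this reads any bit of $s_D$. With table probes and exactly one neuron of $U$ at $+1$, it reads any entry of $H$.

**The program.** Blocks and cells are always written in index order.

1. Find the pattern nearest to $s$ on $D$. This is $H_i$. Write it on $D$.
2. Wipe. Write $+1$ throughout $S_g$, and write $H_i$ on all other switches. Wipe again.
3. Write $H_i$ on the sentinels, the tree, the cells $C_t$ with $t>g$, and the last probes of the other groups. For $1\le t\le g$, write into $C_t$ the bits of $H_i$ that belong to $C_{t-1}$.
4. Memorize the bits of $H_i$ on $O$, on $Y$, and on the last probe of group $g$. Run binary search with that probe, using $\Omega$ as the register. Then write the memorized bits.
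5. Raise Pre.

The program uses $O(L+\log n)$ bits of memory and takes $n^{O(1)}$ steps. Its transitions involve only index arithmetic, access to this memory, and evaluation of the $\pi_k$. Its circuit has size $\lambda^{O(1)}$, uniformly in the boundedly many integers describing the layout. We fix $J$ above this bound and pad the core.

**Verification of steps 1–4.** Until step 2, the cells, switches and sentinels may behave arbitrarily. They influence the core only through the root and the terms $\frac12s_{k^+}$, which the gate rules tolerate.

After step 1, $s_D$ agrees with $H_i$, so Lemma 4(ii) and (iv) apply. The first wipe sets every cell to $\nu$. While all cells are low, a neuron of a cell has field $4s_k+s_{k^+}+f_k+o(1)$, apart from commands. So it keeps its value and can be written. The exception is $C_{g+1}$, where $f_k=10H_{ik}$. This cell takes its correct contents in one step. The switches likewise keep their values and can be written.

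From the second wipe on, Lemma 4(iii) applies as well. That wipe therefore resets all sentinels, cells and tree nodes. Apart from commands, the field in $P_g$ is now $3s_k-H_{ik}+o(1)$, because $S_g$ is high. The other near sentinels have field $3s_k+2+o(1)$. All sentinels thus keep their values and can be written, and so can tree nodes whose children are low.

By Lemma 4(i), all sentinels, cells and tree nodes stay low throughout step 3. Hence step 3 has its intended effect. In step 4, the choice of the last probe's interpolant makes the search leave $\Omega$ equal to $H_i$.

At this point, only the core, the cells $C_1,\dots,C_g$ and the switch $S_g$ can differ from $H_i$.

**Restoring the core.** One step after Pre is raised, every gate is high. All $\beta_k$ are then zero, and $O$ and the root are low. By the choice of $\phi_k$, a core neuron has field $\frac12s_{k^+}+o(1)$. The core therefore copies $C_1$, which holds its correct bits. All gates are now low, and the core stays at rest. In the same step, Halt makes $C_1$ high.

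Suppose $C_t$ is high, $t<g$, and the other cells are low. Neurons of $C_t$ have field $s_{k^+}+o(1)$, so they copy their correct bits from $C_{t+1}$. Neurons of $C_{t+1}$ have field at least $8-4-1-2-o(1)>0$, so that cell becomes high. The switch $S_t$ has field $3s_k-2+o(1)$ and is unchanged. Nothing else moves.

Finally $C_g$ is high. The relevant fields are then, up to $o(1)$,
$$2H_{ik}+s_{k^+}\ \text{ on }C_g,\qquad14H_{ik}+8+s_{k^+}\ \text{ on }C_{g+1},\qquad2H_{ik}+1\ \text{ on }S_g.$$
Each has sign $H_{ik}$. The next state is exactly $H_i$.

The results of this section combine into the following theorem.

**Theorem 3.** *There is an absolute constant $C_*$ with the following property. Fix $\epsilon>0$, let $\lambda\ge\log^2n$ be an integer, and let $n\le m\le n^2/\lambda^{C_*}$. With high probability, there is a network (1) on $n$ neurons such that:*

*(a) Every pattern is a fixed point.*

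*(b) For every $i$ and every $r\le(1/2-\epsilon)n$, the fraction of states at distance $r$ from $H_i$ that fail to reach $H_i$ in $n^{O(1)}$ steps is less than $e^{-\lambda}$.*

*(c) Every pattern attracts every state within distance $\lambda/\log n$.*

*In particular, $n^2/\log^{O(1)}n$ patterns can be stored in this way. For $\epsilon<1/2$ and $m\ge(1+\epsilon)n^2/h_2(1/2-\epsilon)$, with high probability no network satisfies (a) and (b).*

*Proof.* Part (a) is Lemma 4. For fixed $i$ and $r$, Lemma 5 and Section 4.4 bound the probability of failure by $Ce^{-c\lambda^2}$. This probability is over the patterns, the auxiliary Gaussians and the error set. Markov's inequality and a union bound over $i$ and $r$ give (b). For $r\le\lambda/\log n$ there are at most $e^\lambda$ states at distance $r$, so (b) implies (c). The last assertion is Lemma 3. ∎

## 5 Conclusion

We studied the storage capacity of the spherical perceptron when the stored patterns must also be retrieved. Without self-couplings, the capacity with linear basins is exactly Gardner's. With self-couplings, which is the negative perceptron regime, the capacity is $n^{2-o(1)}$. The name "storage capacity" is therefore deserved on both sides of $\kappa=0$, and the bound $2n$ does not apply to general threshold networks used as memories.

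The results have limits. Theorem 2 uses a specially designed learning rule and makes no claim about the maximum margin rule. The network of Theorem 3 is engineered, uses synchronous updates, and takes polynomial time. At linear distances it corrects almost all error sets, rather than all of them.

That network also needs high-precision couplings, which is unavoidable. With $b$ bits per parameter, the count in Lemma 3 gives $m=O(nb)$.

It remains open to remove the logarithmic gap in Theorem 3, to find the capacity with self-couplings for worst-case errors of linear size, and to determine how many patterns are retrievable at a fixed negative margin.
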